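# Self-weighted machines for minimax estimation of binary regression quantiles in polynomial time

Claude

*Autonomous unpublished manuscript*

## Summary

Several methods for binary classification aim at the hyperplanes that separate class probabilities above a weight $\pi$ from those below it. Convex surrogate losses can miss these hyperplanes, and maximum score estimation is computationally hard. We show that the problem becomes tractable when the hyperplanes exist at all weights. Under a two-sided density condition, one pass of ridge regression, in which each observation selects its own weight, estimates the class probability at the minimax rate in both sample size and dimension, for every distribution of the predictor. Quadratic programs then recover the hyperplanes at the minimax rate up to a logarithm. For a bounded continuous predictor and smoothly varying hyperplanes, we recover the whole central subspace at the root-$n$ rate without linearity or coverage conditions. If the density condition is imposed at only one weight, efficient statistical query algorithms fail at every polynomial sample size. If its lower bound is dropped, our estimator attains an exponent that such algorithms cannot improve, although exhaustive search can.

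*Some key words*: Central subspace; Defensive forecasting; Maximum score; Minimax rate; Statistical query; Weighted support vector machine.

## 1. Introduction

Let $X\in\mathcal X\subset\mathbb R^d$ be a predictor, $Y\in\{-1,+1\}$ a response, and $p(x)=\mathrm{pr}(Y=1\mid X=x)$. When a false positive costs $\pi$ and a false negative costs $1-\pi$, the best classifier is $\mathrm{sign}\{p(x)-\pi\}$. Suppose that it is linear:

$$\mathrm{sign}\{p(x)-\pi\}=\mathrm{sign}(\alpha_\pi+\beta_\pi^{\mathrm T}x)\quad\text{whenever }p(x)\ne\pi. \tag{1}$$

If (1) holds at every weight, the hyperplanes determine $p$. Their normals also describe the target of sufficient dimension reduction, the central subspace $\mathcal S_{Y|X}$. This is the smallest subspace onto which $X$ can be projected without losing information about $Y$. Its dimension $k$ can exceed one, because the hyperplanes may intersect outside $\mathcal X$.

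Wang et al. (2008) varied the weight of a support vector machine to estimate $p$, and Shin et al. (2014) did so to slice the data. Building on Li et al. (2011), Shin et al. (2017) proposed the principal weighted support vector machine, which aligns the normals of linear machines fitted at many weights. The hyperplanes in (1) motivate that method, but its theory takes another route. The fitted normals are shown to lie in $\mathcal S_{Y|X}$ under a linearity condition on $X$, and are assumed to cover it. Methods that avoid these conditions generally use multivariate smoothing (Ma & Zhu, 2012; Kang & Shin, 2022).

In econometrics, (1) at a single weight is the model of Manski (1975, 1985). At all weights it is the binary regression quantile model (Kordas, 2006; Volgushev, 2020). Its standard estimators maximize the score, which is NP-hard (Johnson & Preparata, 1978), or a nonconcave smoothed score (Horowitz, 1992). Convex surrogates are valid under additional distributional conditions (Chang et al., 2026; Liu et al., 2026), and a linear programming approach has been developed mainly for discrete predictors (Horowitz & Lee, 2025). Efficient algorithms are known when the hyperplanes are parallel (Kalai & Sastry, 2009; Kakade et al., 2011; Hu et al., 2024).

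In this article we give a polynomial-time estimator that is minimax optimal for binary regression quantiles, with no assumption on the distribution of $X$. Its squared error is of order $(d/n)^{2s/(2s+1)}$ when the hyperplanes have smoothness $s\in[1,2]$ in $\pi$. We also prove lower bounds showing that the use of many weights is what makes the problem tractable, and quantifying the computational cost of weaker separation.

The algorithm is a second-order form of defensive forecasting (Vovk et al., 2005). Globus-Harris et al. (2023) showed that calibration within the level sets of a predictor implies accuracy under a weak learning condition. Luo et al. (2025) achieved such calibration against bounded linear functions, with the exponent that appears in Theorem 1(i) below. Our starting point is that (1) supplies a quantitative condition of this kind.

A simple example shows why a linear weighted support vector machine does not suffice. Let $X$ be uniform on $(0,1)$ and $p(x)=x$, so that (1) holds. Write $|t|_+=\max(t,0)$. For $\pi\ge4/5$ and affine $f$, the conditional hinge risk satisfies

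$$(1-\pi)x|1-f|_++\pi(1-x)|1+f|_+\ \ge\ (1-\pi)\{x(1-f)+4(1-x)I(x>1/2)(1+f)\}.$$

The right side integrates to $1-\pi$ for every affine $f$, and this is the risk of $f\equiv-1$. The penalized population solution therefore has slope zero at all these weights, whatever the cost parameter.

## 2. Self-weighted machine

### 2·1. Population level

Write $Z=(Y+1)/2$, $\tilde x=(1,x^{\mathrm T})^{\mathrm T}$, $\theta_\pi=(\alpha_\pi,\beta_\pi^{\mathrm T})^{\mathrm T}$, $f_\pi(x)=\theta_\pi^{\mathrm T}\tilde x$ and $\|g\|_X^2=E\{g(X)^2\}$. Each result below uses some of the following assumptions.

*Assumption* 1. For every $\pi\in[0,1]$ there is a $\theta_\pi$ such that

$$f_\pi(x)=a_\pi(x)\{p(x)-\pi\},\qquad 1\le a_\pi(x)\le\kappa\quad(x\in\mathcal X). \tag{2}$$

*Assumption* 2. For some $s\in[1,2]$ and all $x\in\mathcal X$, the path $\pi\mapsto f_\pi(x)$ in (2) is continuous and $|f_{\pi+h}(x)-2f_\pi(x)+f_{\pi-h}(x)|\le Lh^s$.

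*Assumption* 3. For some $\nu\ge1$ and $V\ge1$ there are $\theta_\pi$ with $\{p(x)-\pi\}f_\pi(x)\ge|p(x)-\pi|^{1+\nu}$ for all $x\in\mathcal X$ and $\pi\in[0,1]$. Moreover, $\|f_0\|_X^2+\sum_i\|f_{\pi_i}-f_{\pi_{i-1}}\|_X^2\le V^2$ for every partition $0=\pi_0<\cdots<\pi_m=1$.

To interpret these, let $Y=\mathrm{sign}(Y^*)$, where the latent variable $Y^*$ has conditional $(1-\pi)$-quantile $f_\pi(x)$. Assumptions 1 and 2 hold with $s=1$ if its conditional density lies between $1/\kappa$ and $1$ on an interval containing zero and vanishes elsewhere. The upper bound $1$ only fixes the scale. Heteroscedastic probit models with bounded $X$ and an affine scale bounded away from zero satisfy them with $s=2$, once the path is rescaled and extended linearly outside the range of $p$. So does $f_\pi(x)=1-\sum_jx_j(\pi+\pi^{j+1})$ on $(1,2)^d$, for which $k=d$.

Assumption 3 drops the lower density bound, and for $\nu>1$ it weakens the upper one. Its second part holds if $f_\pi$ decreases in $\pi$ and $f_0,f_1$ are square integrable. Since the distribution of $X$ is unrestricted, $X$ may also be a vector of nonlinear features.

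A condition like (1) is unavoidable if linear classifiers are to work for every design. Suppose that the convex hulls of $\{p>\pi\}$ and $\{p<\pi\}$ meet. Divide the coefficients of the two convex combinations by $|p-\pi|$ and normalize them. This gives a design with $E\{(Z-\pi)\tilde X\}=0$, so $E(X\mid Y)=E(X)$. By Jensen's inequality, no affine function then improves on a constant under any convex loss, although $p$ is not constant.

The method rests on the following consequence of Assumption 1. For any function $v:\mathcal X\to[0,1]$,

$$E[\{Z-v(X)\}\,\theta_{v(X)}^{\mathrm T}\tilde X]\ \ge\ \|v-p\|_X^2. \tag{3}$$

The left side is linear in the unknown path $\theta$. It is therefore enough to make the residual $Z-v(X)$ nearly uncorrelated with $\theta_{v(X)}^{\mathrm T}\tilde X$ for all paths at once. We do this by giving each observation the weight at which the currently fitted hyperplane passes through it.

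### 2·2. Finite-sample estimation

The data are divided into four independent samples of size $n\ge\max(d,3)$. The last two are used in §§ 2·4 and 3·2.

The first sample standardizes the predictor. Let $G=\sum_i\tilde X_i\tilde X_i^{\mathrm T}$, with pseudoinverse $G^+$, and put

$$\mathcal T=\{x:\tilde x\in\mathrm{span}(G),\ \tilde x^{\mathrm T}G^+\tilde x\le1\},\qquad u(x)=(nG^+)^{1/2}\tilde x\,I(x\in\mathcal T).$$

Paths are expanded in the Faber–Schauder basis $b_{li}$ on $[0,1]$. Level $l=0$ consists of $1-v$ and $v$. Level $l\ge1$ consists of the hat functions of height one and half-width $2^{-l}$ centred at the odd multiples of $2^{-l}$. Given $J$ and penalties $\lambda_0,\ldots,\lambda_J$, let $\phi(x,v)$ stack the vectors $\lambda_l^{-1/2}b_{li}(v)u(x)$ with $l\le J$.

Start from $A_0=I$ and $S_0=0$. For the observations $(X_t,Z_t)$ of the second sample, $t=1,\ldots,n$, perform two steps.

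*Step* 1. Put $g_t(x,v)=\phi(x,v)^{\mathrm T}A_{t-1}^{-1}S_{t-1}$. Let $v_t(x)$ be the smallest $v\in[0,1]$ with $g_t(x,v)\le0$, or $1$ if there is none.

*Step* 2. With $\phi_t=\phi\{X_t,v_t(X_t)\}$ and $e_t=Z_t-v_t(X_t)$, set $A_t=A_{t-1}+\phi_t\phi_t^{\mathrm T}$ and $S_t=S_{t-1}+e_t\phi_t$.

The self-weighted machine is $\hat p=n^{-1}\sum_tv_t$. The response $e_t$ in this ridge regression is $Y_t$ multiplied by its misclassification cost at the weight $v_t(X_t)$. Step 1 is exact, because $g_t$ is piecewise linear in $v$. All our choices have $2^J=O\{(n/d)^{1/2}\}$, so rank-one updates give a total cost of $O(n^2d)$ arithmetic operations.

### 2·3. Risk bounds

Theorem 1 is our main result. Let $J(t)$ be the smallest integer $J\ge0$ with $2^J\ge t$.

**Theorem 1.** *The following hold for every distribution of $X$.*

(i) *Under Assumption 1, with $\lambda_l=1$ and $J=J[\{n/(d\log n)\}^{1/3}]$,*
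$$E\|\hat p-p\|_X^2\le C\kappa^2(d\log n/n)^{2/3}.$$

(ii) *Under Assumptions 1 and 2, with $\lambda_l=d\,2^{2ls}$ and $J=J\{(n/d)^{1/(2s+1)}\}$,*
$$E\|\hat p-p\|_X^2\le C\kappa^2(1+L^2)(d/n)^{2s/(2s+1)}.$$

(iii) *Under Assumption 3, with $\lambda_l=n(J+1)$ and $J=J\{(n/d)^{1/2}\}$,*
$$E\|\hat p-p\|_X^2\le C(V^2d\log^2n/n)^{1/(1+\nu)}.$$

*Here $C$ is an absolute constant. If $p$ is arbitrary and the assumptions of (i) or (ii) hold for another function $p^*:\mathcal X\to[0,1]$, that bound holds after adding $2\kappa\|p^*-p\|_X^2$.*

The tuning does not involve $\kappa$, $L$, $V$ or $\nu$. The rate in (ii) cannot be improved by any estimator.

**Theorem 2.** *Fix $\kappa>1$, $L>0$ and $s\in[1,2]$. There is $c>0$ such that, for $2\le d\le n$, every estimator $\tilde p$ based on $4n$ observations has $E\|\tilde p-p\|_X^2\ge c(d/n)^{2s/(2s+1)}$ for some distribution satisfying Assumptions 1 and 2.*

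### 2·4. Estimation of the hyperplanes

The excess cost of the linear classifier $\theta$ at weight $\pi$, with ties resolved unfavourably, is

$$R_\pi(\theta)=E\big(|p(X)-\pi|\,I[\{p(X)-\pi\}\theta^{\mathrm T}\tilde X\le0]\big).$$

This is the quantity that maximum score estimation seeks to minimize. On the third sample put $\hat r_i=\hat p(X_i)-\pi$, and let $\hat\theta_\pi$ be the minimizer of least norm of

$$\sum_{i:\,|\hat r_i|\ge1/n}|\hat r_i|\,\big|1-\theta^{\mathrm T}\tilde X_i/\hat r_i\big|_+^2. \tag{4}$$

Problem (4) is a convex quadratic program. It is a support vector machine with squared hinge loss, whose labels, weights and margins are supplied by $\hat p$.

**Theorem 3.** *Under Assumption 1, for every distribution of $X$,*
$$E\int_0^1R_\pi(\hat\theta_\pi)\,\mathrm d\pi\le C\kappa^2\log n\,\big(E\|\hat p-p\|_X^2+d/n\big).$$

Under Assumptions 1 and 2 this is minimax up to the logarithm. Indeed, any estimated path $\tilde\theta_\pi$ gives $\tilde p(x)=\int_0^1 I(\tilde\theta_\pi^{\mathrm T}\tilde x>0)\,\mathrm d\pi$. The weights at which $x$ is misclassified have measure at least $|\tilde p(x)-p(x)|$. Hence $\|\tilde p-p\|_X^2\le4\int R_\pi(\tilde\theta_\pi)\,\mathrm d\pi$, and Theorem 2 applies.

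## 3. Sufficient dimension reduction

### 3·1. Population level

In this section $d$ is fixed, and we add one assumption.

*Assumption* 4. The set $\mathcal X$ is bounded, open and convex, $X$ has a density on it that is bounded away from zero and infinity, and $p$ is not constant.

The density need not be continuous or symmetric. Coverage now follows from the model.

**Proposition 1.** *Under Assumptions 1 and 4, $\mathcal S_{Y|X}=\mathrm{span}\{\beta_\pi:\pi\in\Pi\}$, where $\Pi=(\inf p,\sup p)$.*

### 3·2. Estimation and determination of structural dimension

To reach the root-$n$ rate, we correct each hyperplane by one least squares step within a thin slice, using the fourth sample.

Let $h=n^{-1/3}$ and $\eta=n^{-1/5}$, and draw $U$ uniformly from $(0,1)$. Among the weights $\pi_j=(j+U)h$, retain those for which each of $\{\hat p>\pi_j+2\eta\}$ and $\{\hat p<\pi_j-2\eta\}$ contains at least $n/\log n$ sample points. The slice $C_j=\{-h/2\le\hat p-\pi_j<h/2\}$ contains $n_j$ points. Let $E_j$ denote the sum over these points divided by $\max(n_j,nh)$.

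Put $\hat\vartheta_\pi=\hat\theta_\pi/\|\hat\theta_\pi\|$, or a fixed unit vector if $\hat\theta_\pi=0$. Write $\hat\vartheta_j=\hat\vartheta_{\pi_j}$ and $D_j=(\hat\vartheta_{\pi_j+\eta}-\hat\vartheta_j)/\eta$. Let the columns of $N_j$ be an orthonormal basis of the complement of $\hat\vartheta_j$. Put $W_j=N_j^{\mathrm T}E_j(\tilde X\tilde X^{\mathrm T})N_j$, with smallest eigenvalue $\omega_j$. When $\omega_j>0$, define

$$\tilde\vartheta_j=\hat\vartheta_j-N_jW_j^{-1}N_j^{\mathrm T}E_j\big[\tilde X\tilde X^{\mathrm T}\{\hat\vartheta_j+(Z-\pi_j)D_j\}\big]. \tag{5}$$

With $\tilde\beta_j$ and $\hat\beta_j$ the last $d$ coordinates of $\tilde\vartheta_j$ and $\hat\vartheta_j$, the candidate matrix is

$$\hat M_n=h\sum_{j:\,\omega_j>0}\omega_j\tilde\beta_j\hat\beta_j^{\mathrm T}.$$

Let $\hat k$ be the number of its singular values above $n^{-1/4}$, and let $\hat P$ project onto the corresponding left singular vectors.

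**Theorem 4.** *Suppose that Assumptions 1, 2 and 4 hold with $s=2$, and tune $\hat p$ as in Theorem 1(ii). Then $\mathrm{pr}(\hat k=k)\to1$ and $\|\hat P-P\|_{\mathrm F}=O_{\mathrm p}(n^{-1/2})$, where $P$ projects onto $\mathcal S_{Y|X}$.*

Two derivatives suffice for every $k$, because smoothing takes place only in $\pi$.

## 4. Computational limits

### 4·1. A single weight

We use the statistical query model (Kearns, 1998; Feldman et al., 2017). An algorithm with sample size $n$ adaptively submits functions $q(x,y)\in[0,1]$. A valid answer is any number within $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ of $\mu=E\{q(X,Y)\}$. The algorithm may be randomized, and its performance is measured against the worst valid answers.

**Theorem 5.** *For every $\kappa>1$ and integer $A\ge1$ there is $\epsilon>0$ with the following property. For all large $d$, any statistical query algorithm with sample size $d^A$ and at most $\exp(d^{1/3})$ queries has expected excess misclassification probability at least $\epsilon$, for some distribution satisfying (2) at $\pi=1/2$. The classifier it returns need not be linear.*

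Thus (2) at one weight gives these algorithms no consistency at any polynomial sample size. By Theorems 1 and 3, the same condition at all weights gives consistency with nearly linear sample size. Access to individual observations does not explain the difference: for bounded predictors and coefficients, § A·4 gives a statistical query version of our method with polynomial complexity.

Theorem 5 is a variant, under the two-sided condition (2), of a lower bound of Diakonikolas et al. (2022). Both proofs in this section use the hidden-direction method of Diakonikolas et al. (2017).

### 4·2. Weak separation

The rate in Theorem 1(iii) is not minimax. Under (1) at all weights, $K^{-1}\sum_{j=1}^KI\{f_{j/K}(x)>0\}$ is within $1/K$ of $p$. Functions of this form have at most $N=(n+1)^{(d+1)K}$ restrictions to $n$ points. Least squares over such a class has risk at most twice the approximation error plus $C\log N/n$ (Györfi et al., 2002, Ch. 11). Optimizing $K$ gives $C(d\log n/n)^{2/3}$, by exhaustive search.

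Nevertheless, efficient statistical query algorithms cannot improve our exponent.

**Theorem 6.** *For every $\nu\ge1$ there are $V\ge1$ and $c>0$ with the following property. For all large $n$ and all $d\ge\log^4n$, any statistical query algorithm with sample size $n$ and at most $\exp(cd^{1/2})$ queries returns an estimate with*
$$E\|\tilde p-p\|_X^2\ge c\,n^{-1/(1+\nu)}(\log n)^{-1/2}$$
*for some distribution satisfying Assumption 3, with $f_\pi$ nonincreasing in $\pi$.*

At $d=\lceil\log^4n\rceil$, the permitted number of queries exceeds every polynomial in $n$, and the bound matches Theorem 1(iii) up to logarithms. Since $\nu$ is arbitrary, no such algorithm has risk $d^{O(1)}n^{-\epsilon}$, for any $\epsilon>0$, under (1) alone.

## 5. Discussion

The hyperplanes that motivate principal weighted support vector machines can be computed at essentially the best statistical rate, provided the weights are treated jointly. Our assumptions restrict $p$, whereas the linearity condition restricts $X$, so neither framework contains the other. The last statement of Theorem 1 bounds the effect of departures from our model.

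Theorems 5 and 6 concern one model of computation. They are evidence, not proof, of limits on all polynomial-time algorithms. We have not studied numerical performance, asymptotic efficiency in Theorem 4, or sparse models with $d>n$.

## Appendix

Constants $c,C>0$ may change from line to line.

### A·1. A basic inequality

Put $r(x,v)=p(x)-v$ and $\bar E(g)=n^{-1}\sum_tE[I(X_t\in\mathcal T)\,g\{X_t,v_t(X_t)\}]$.

**Lemma A1.** *We have $E\|\hat p-p\|_X^2\le\bar E(r^2)+2(d+1)/n$. If $F(x,v)=\sum_{l\le J}\sum_ib_{li}(v)c_{li}(x)$, with nonrandom square integrable affine functions $c_{li}$, then*

$$n\bar E(2rF-F^2)\le\sum_{l,i}\lambda_l\|c_{li}\|_X^2+(d+1)\sum_{l=0}^J2^{l+1}\log\Big(1+\frac n{2^l\lambda_l}\Big). \tag{A1}$$

*Proof.* Let $\ell$ be the leverage of an independent $\tilde X$ added to the first sample. By exchangeability, $E(\ell)\le(d+1)/(n+1)$. Outside $\mathrm{span}(G)$ we have $\ell=1$. Inside it, $\ell=q/(1+q)$ with $q=\tilde X^{\mathrm T}G^+\tilde X$. Hence

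$$\mathrm{pr}(X\notin\mathcal T)\le2(d+1)/n,\qquad E\|u(X)\|^2\le2(d+1).$$

The first claim follows from Jensen's inequality, since $X_t$ is independent of $v_t$.

Step 1 ensures that $e_tg_t\{X_t,v_t(X_t)\}\le0$. The second factor vanishes at an interior weight, and at either endpoint the product is nonpositive. Also, $A_t^{-1}\phi_t$ is a positive multiple of $A_{t-1}^{-1}\phi_t$. Therefore $\Phi_t=S_t^{\mathrm T}A_t^{-1}S_t$ satisfies

$$\Phi_t\le\Phi_{t-1}+\phi_t^{\mathrm T}A_t^{-1}\phi_t\le\Phi_{t-1}+\log(\det A_t/\det A_{t-1}),$$

as in the analysis of online regression by Azoury & Warmuth (2001). For every vector $\gamma$ it follows that

$$\sum_t\{2e_t\gamma^{\mathrm T}\phi_t-(\gamma^{\mathrm T}\phi_t)^2\}-\|\gamma\|^2=2\gamma^{\mathrm T}S_n-\gamma^{\mathrm T}A_n\gamma\le\Phi_n\le\log\det A_n.$$

If $c_{li}(x)=\theta_{li}^{\mathrm T}\tilde x$, take $\gamma_{li}=(\lambda_lG/n)^{1/2}\theta_{li}$. Then $\gamma^{\mathrm T}\phi=F\,I(x\in\mathcal T)$ and $E\|\gamma\|^2=\sum\lambda_l\|c_{li}\|_X^2$. On taking expectations, we may replace $Z_t$ by $p(X_t)$.

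Finally, $\det A_n$ is at most the product of the determinants of its diagonal blocks. The level-$l$ block of $A_n-I$ has order at most $m=2^{l+1}(d+1)$ and trace $T_l$ with $E(T_l)\le2n(d+1)/\lambda_l$. It contributes at most $m\log(1+T_l/m)$ to $\log\det A_n$. Jensen's inequality gives (A1). ∎

### A·2. Proofs of Theorems 1–3

The Faber–Schauder expansion of a path up to level $J$ is its linear interpolant on the grid of spacing $2^{-J}$. Its level-zero coefficients are the endpoint values. Its coefficients at level $l\ge1$ are minus one half of second differences with step $2^{-l}$.

*Proof of Theorem* 1. For (i) and (ii), let $f_v$ be the path belonging to $p^*$, and let $F$ interpolate $f_v/\kappa$. Then

$$F=a(p^*-v)+\varepsilon,\qquad 1/\kappa\le a\le1.$$

In (i), averaging (2) over the two adjacent nodes gives this with $|\varepsilon|\le2^{-J}$. In (ii), summing the omitted levels gives it with $|\varepsilon|\le L2^{-Js}$. Write $F=ar+\varepsilon'$, where $\varepsilon'=a(p^*-p)+\varepsilon$. By convexity, $(r-F)^2\le(1-a)r^2+\varepsilon'^2/a$, so

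$$2rF-F^2\ge r^2/\kappa-2(p^*-p)^2-2\kappa\varepsilon^2. \tag{A2}$$

In (i), all coefficients are bounded by $2$, so the right side of (A1) is at most $Cd\,2^J\log n$. The claim is trivial if $n<d\log n$, and otherwise follows from (A2) and the choice of $J$.

In (ii), $|c_{li}|\le(1+L)2^{-ls}$. The right side of (A1) is thus at most

$$C(1+L^2)d\,2^J+Cd\sum_{l\le J}2^l\log\{1+2^{(J-l)(2s+1)}\}\le C(1+L^2)d\,2^J.$$

Again (A2) gives the claim.

For (iii), let $F$ interpolate $f_v$. Assumption 3 gives $\sum_i\|c_{li}\|_X^2\le CV^2$ at each level. Since $\sum_{l,i}b_{li}^2\le J+1$, we have $\bar E(F^2)\le C(J+1)^2V^2$. The last term of (A1) is at most $2(d+1)$. Applying (A1) to $\tau F$ and optimizing over $\tau>0$ gives

$$\bar E(rF)\le CV(J+1)(d/n)^{1/2}.$$

For $v=(1-t)v'+tv''$ between adjacent nodes $v'<v''$,

$$rF=(1-t)(p-v')f_{v'}+t(p-v'')f_{v''}+t(1-t)2^{-J}(f_{v''}-f_{v'}).$$

By convexity, the first two terms sum to at least $|r|^{1+\nu}$. The largest absolute increment of the path over the grid has expectation at most $V$. Hence $\bar E(|r|^{1+\nu})\le CV(d/n)^{1/2}\log n$. Hölder's inequality and Lemma A1 finish the proof. ∎

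*Proof of Theorem* 2. Let $m=\lfloor d/2\rfloor$. Let $B$ be uniform on the coordinate vectors of $\mathbb R^m$, and let $T$ be an independent uniform variable on $(0,1)$. Take $X=(B,TB)$, padded with a zero if necessary.

Put $K=\lceil(n/d)^{1/(2s+1)}\rceil$ and $h=1/(2K)$. Fix a smooth nonzero $\psi$ supported in $(0,1)$. For $\sigma\in\{0,1\}^{m\times K}$, define

$$q_j(\pi)=\pi+c_0h^s\sum_{i=1}^K\sigma_{ji}\,\psi\{(\pi-1/4)/h-i+1\}.$$

For small $c_0$, we have $\kappa^{-1/2}\le q_j'\le\kappa^{1/2}$. Second differences with step $t$ are at most $Cc_0\min(h^s,h^{s-2}t^2)\le Cc_0t^s$. Set $p(X)=q_j^{-1}(T)$ when $B_j=1$. Then $f_\pi(X)=\kappa^{1/2}\{T-\sum_jB_jq_j(\pi)\}$ is linear in $X$ and satisfies Assumptions 1 and 2.

The $mK$ bits affect $p$ on disjoint sets, on which $1/4\le p\le3/4$. Changing one bit changes $p$ by a squared norm $\delta^2\asymp c_0^2h^{2s+1}/m$. The corresponding Kullback–Leibler divergence for $4n$ observations is at most $Cn\delta^2\le Cc_0^2$, which is below $1/2$ for small $c_0$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a risk of at least $cmK\delta^2\asymp h^{2s}$. ∎

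*Proof of Theorem* 3. Condition on $\hat p$ and fix $\pi$. Write $r=p-\pi$, $\hat r=\hat p-\pi$, $e=|\hat p-p|$, and

$$m_\theta(x)=|\hat r|\,I(|\hat r|\ge1/n,\ \hat r\,\theta^{\mathrm T}\tilde x\le0).$$

The summand in (4) dominates $m_\theta$. Separating the cases $r\hat r\ge0$ and $r\hat r<0$ in (2) gives $|1-f_\pi/\hat r|_+\le\kappa e/|\hat r|$. Thus, with $P_n$ the empirical mean over the third sample,

$$P_nm_{\hat\theta_\pi}\le\kappa^2P_n\{e^2I(|\hat r|\ge1/n)/|\hat r|\}. \tag{A3}$$

The right side integrates over $\pi$ to at most $2\kappa^2P_n(e^2)\log n$.

The functions $m_\theta$ take values in $[0,1]$ and have at most $(n+1)^{d+1}$ restrictions to $n$ points. Symmetrization with an offset (Liang et al., 2015) gives, for independent random signs $\sigma_i$,

$$E\sup_\theta\{Em_\theta(X)-2P_nm_\theta\}\le E\sup_\theta\frac1n\sum_i(3\sigma_i-1)m_\theta(X_i)\le\frac{9(d+1)\log(n+1)}{2n}. \tag{A4}$$

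The last step uses $E\exp\{2(3\sigma_i-1)m/9\}\le1$ for $m\in[0,1]$.

Put $e'=\max(e,1/n)$. If $|r|\ge2e'$, then $\hat r$ has the sign of $r$ and $|\hat r|\ge|r|/2\ge1/n$. Consequently

$$|r|\,I(r\,\theta^{\mathrm T}\tilde x\le0)\le|r|\,I(|r|<2e')+2m_\theta.$$

The first term on the right integrates over $\pi$ to at most $4e'^2$. Combining this with (A3) and (A4) proves the theorem. ∎

### A·3. Proofs of Proposition 1 and Theorem 4

*Proof of Proposition* 1. By (2), $\{p>\pi\}=\{f_\pi>0\}$ and $\{p<\pi\}=\{f_\pi<0\}$ in $\mathcal X$, so $p$ is continuous. Moreover, $p(x)=\inf p+\int_\Pi I\{f_\pi(x)>0\}\,\mathrm d\pi$. The stated span is therefore sufficient.

Conversely, suppose that $p$ is almost everywhere a function of the projection onto a subspace $\mathcal S$. For $\pi\in\Pi$, the hyperplane $f_\pi=0$ cuts $\mathcal X$. If $\beta_\pi\notin\mathcal S$, consider the lines parallel to its component orthogonal to $\mathcal S$. A set of them with positive measure crosses the hyperplane inside $\mathcal X$. This is impossible, since $p$ is almost everywhere constant on almost every such line. ∎

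Let $\vartheta_\pi=\theta_\pi/\|\theta_\pi\|$. Values at $d+1$ affinely independent points determine $\theta_\pi$, so this path is bounded and, when $s=2$, has a Lipschitz derivative. Its norm is bounded below by (2), because $p$ is not constant. Thus $\vartheta_\pi$ has a Lipschitz derivative on $[0,1]$. For $\pi\in\Pi$, the hyperplane meets the bounded set $\mathcal X$, so $\|\beta_\pi\|\ge c$.

Let $\Pi(t)$ be the set of weights for which both $\{p>\pi\}$ and $\{p<\pi\}$ have probability at least $t$.

**Lemma A2.** *For $\pi\in\Pi(t)$, the set $\mathcal X$ contains a ball of radius $ct$ centred on $\{f_\pi=0\}$. Moreover, $R_\pi(\theta)\ge ct^{d+3}\|\theta-\vartheta_\pi\|^2$ for every unit vector $\theta$.*

*Proof.* Since the density and $\mathcal X$ are bounded, each side of the hyperplane contains a point of $\mathcal X$ at distance at least $ct$ from it. Move both points a fraction $c't$ of the way towards the centre of a fixed ball in $\mathcal X$. For small $c'$, they remain on their sides. By convexity, every point between them is the centre of a ball of radius $ct$ in $\mathcal X$.

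Map the ball centred on the hyperplane to the unit ball, with coordinates $(z_1,z')$ in which $f_\pi$ is a positive multiple of $z_1$. The multiple is at least $ct$. Write $\theta^{\mathrm T}\tilde x$ as a positive multiple of $a_0+a_1z_1+a^{\mathrm T}z'$, with unit coefficient vector, and put $\rho^2=a_0^2+\|a\|^2$.

On a subset of $\{\|z'\|\le1/2\}$ of volume at least $c$, we have $|a_0+a^{\mathrm T}z'|\ge c\rho$. There, all $z_1$ of the opposite sign with $|z_1|\le c\rho$ are misclassified. If $a_1<0$, a whole half of each chord in the $z_1$ direction is misclassified. In either case, the integral of $|z_1|$ over the misclassified set is at least $c\|(a_0,a_1,a)-(0,1,0)\|^2$.

Returning to $x$ costs a factor $t^d$ in volume and $t$ in the size of $f_\pi$. It costs a further $t^2$ in squared distance, since the change of coefficients has condition number $O(1/t)$. ∎

*Proof of Theorem* 4. Let $\tilde O_{\mathrm p}$ hide powers of $\log n$. By Theorem 1, $\|\hat p-p\|_X^2=O_{\mathrm p}(n^{-4/5})$. Use Proposition 1 to choose a nondegenerate compact interval $\mathcal I\subset\Pi$ whose normals span $\mathcal S_{Y|X}$.

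By the Markov and Dvoretzky–Kiefer–Wolfowitz inequalities, two statements hold with probability tending to one. Every $\pi_j\in\mathcal I$ is retained, and every retained weight has $\pi_j,\pi_j+\eta\in\Pi\{1/(2\log n)\}$. We work on this event, and sums run over retained weights.

Write $\vartheta_j$ and $\vartheta_j'$ for the path and its derivative at $\pi_j$, and put $\delta_j=\|\hat\vartheta_j-\vartheta_j\|$. Averaging over $U$ turns grid sums into integrals. Theorem 3 and Lemma A2 therefore give

$$h\sum_j\delta_j^2=\tilde O_{\mathrm p}(n^{-4/5}),\qquad h\sum_j\|D_j-\vartheta_j'\|^2=\tilde O_{\mathrm p}(\eta^2+n^{-4/5}\eta^{-2})=\tilde O_{\mathrm p}(n^{-2/5}). \tag{A5}$$

This includes weights with $\hat\theta_\pi=0$, because zero maximizes $R_\pi$. Since the slices are disjoint,

$$h\sum_jE_j(p-\pi_j)^2\le n^{-1}\sum_i\{|\hat p(X_i)-p(X_i)|+h\}^2=O_{\mathrm p}(n^{-2/3}). \tag{A6}$$

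Expanding the identity $\vartheta_{p(x)}^{\mathrm T}\tilde x=0$ around $\pi_j$ gives

$$\tilde x^{\mathrm T}\{\vartheta_j+(p-\pi_j)\vartheta_j'\}=O\{(p-\pi_j)^2\}.$$

Also, $\vartheta_j-\hat\vartheta_j=N_jN_j^{\mathrm T}\vartheta_j-\delta_j^2\hat\vartheta_j/2$. The matrix $H_j=\omega_jN_jW_j^{-1}N_j^{\mathrm T}$ has norm at most one, and $\omega_j\le C$. Substitution in (5) gives

$$\omega_j(\tilde\vartheta_j-\vartheta_j)=-H_jE_j\{\tilde X\tilde X^{\mathrm T}D_j(Z-p)\}+O\{\delta_j^2+\|D_j-\vartheta_j'\|E_j|p-\pi_j|+E_j(p-\pi_j)^2\}.$$

By (A5), (A6) and the Cauchy–Schwarz inequality, the remainders contribute $\tilde O_{\mathrm p}(n^{-8/15})$ to $\hat M_n$. Given everything except the responses in the fourth sample, the leading terms are independent and centred. Their contribution has variance at most $Cn^{-1}h\sum_j\|D_j\|^2=O_{\mathrm p}(n^{-1})$. With $\bar\beta_j$ the last $d$ coordinates of $\vartheta_j$, we obtain

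$$\hat M_n=h\sum_j\omega_j\bar\beta_j\hat\beta_j^{\mathrm T}+O_{\mathrm p}(n^{-1/2})=h\sum_j\omega_j\bar\beta_j\bar\beta_j^{\mathrm T}+o_{\mathrm p}(1). \tag{A7}$$

We next bound $\omega_j$ below for most $\pi_j\in\mathcal I$. Put $C_j^0=\{|p-\pi_j|\le h/4\}$ and $\Omega=\{|\hat p-p|\ge h/4\}$. Then

$$C_j^0\setminus\Omega\ \subset\ C_j\ \subset\ \{|p-\pi_j|\le h\}\cup\Omega.$$

By (2), $\mathrm{pr}(|p-\pi_j|\le h)\le Ch$. By (2) and Lemma A2, $C_j^0$ contains a cylinder of height $ch$ over a disc of fixed radius in the $j$th hyperplane. Only multiples of $f_{\pi_j}$ vanish on this disc, among affine functions. Compactness therefore gives

$$E\{(w^{\mathrm T}\tilde X)^2I(X\in C_j^0)\}\ge ch\qquad(\|w\|=1,\ |w^{\mathrm T}\vartheta_j|\le1/2).$$

Fix a small $\epsilon>0$. By Chebyshev's inequality, the sample versions of this probability and this second-moment matrix are within $\epsilon h$ of their means, except for a fraction $o_{\mathrm p}(1)$ of the indices. The set $\Omega$ contains $O_{\mathrm p}(n^{1/5}h^{-2})=o_{\mathrm p}(n)$ sample points. The $C_j$ are disjoint, as are the $C_j^0$. Hence, outside another fraction $o_{\mathrm p}(1)$, at most $\epsilon nh$ of these points lie in $C_j\cup C_j^0$, and $\delta_j\le1/2$. For the remaining indices, $n_j\le Cnh$ and $\omega_j\ge c$.

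Convergence of Riemann sums over $\mathcal I$ and (A7) now show that the $k$th singular value of $\hat M_n$ exceeds a positive constant with probability tending to one. Equation (A7) also gives $(I-P)\hat M_n=O_{\mathrm p}(n^{-1/2})$. All later singular values are thus $O_{\mathrm p}(n^{-1/2})$, so $\hat k$ is consistent. Finally, each of the first $k$ left singular vectors has distance from $\mathcal S_{Y|X}$ at most $\|(I-P)\hat M_n\|$ divided by its singular value. ∎

### A·4. Proofs for § 4

The following is a version of an argument of Feldman et al. (2017).

**Lemma A3.** *Let $P_1,\ldots,P_N$ have densities $1+H_i$ with respect to $P_0$. Suppose that $E_0(H_i^2)\le K$ and $|E_0(H_iH_j)|\le1/(4n)$ for $i\ne j$. For any query $q$, the answer $E_0(q)$ is valid for all but at most $4nK$ of the $P_i$.*

*Proof.* Write $\mu_i=E_i(q)$. If $\mu_0$ is invalid for $P_i$, then

$$\mathrm{var}_0(q)\le\mu_0(1-\mu_0)\le\mu_i(1-\mu_i)+|\mu_i-\mu_0|<2n(\mu_i-\mu_0)^2.$$

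Suppose that this occurs for $m\ge1$ indices, so that $\mathrm{var}_0(q)>0$. Over these indices, $\sum|\mu_i-\mu_0|=E_0\{(q-\mu_0)\sum\pm H_i\}$ for suitable signs. The Cauchy–Schwarz inequality gives $m^2/(2n)\le mK+m^2/(4n)$. ∎

We apply the lemma as follows. Fix the algorithm's random seed, and answer its $Q$ queries by their $P_0$ means. Append one query that depends on its output. If $4nK(Q+1)\le N/2$, all these answers are valid for at least half of the $P_i$. It suffices to bound the loss for those indices, and then average over $i$ and the seed.

We also use the fact that $\mathbb R^m$ contains $\lfloor\exp(m\tau^2/4)\rfloor$ unit vectors with pairwise inner products at most $\tau$ in absolute value. This follows by applying Hoeffding's inequality to random sign vectors.

*Proof of Theorem* 5. Under $P_0$, let $X$ be standard normal and independent of $Y$, with $\mathrm{pr}(Y=y)=p_y=1/2+y/8$. For large $t$, define

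$$a_y(z)=I(|z|\le2t)\{1/2+y(1+z/t)/8\}+I(|z|\le1)Q_y(z).$$

Here $Q_y$ is the polynomial of degree at most $4A$ that makes $a_y-p_y$ orthogonal, under the standard normal law, to all polynomials of degree at most $4A$. It exists because the normal moment matrix on $[-1,1]$ is invertible. By dominated convergence, $Q_y\to0$ uniformly on $[-1,1]$ as $t\to\infty$. In particular, $a_y\ge0$ for large $t$.

For a unit vector $\xi$, let $P_\xi$ have density $a_y(\xi^{\mathrm T}x)/p_y$ with respect to $P_0$. On its support, $p(x)-1/2$ equals $(1+\xi^{\mathrm T}x/t)/8$ times a factor tending uniformly to one as $t\to\infty$. Fix $t$ so large that (2) holds at $\pi=1/2$. The constant classifier $+1$ then has excess risk $\epsilon_0>0$, independent of $d$, arising from $-2t\le\xi^{\mathrm T}x<-t$.

The Hermite expansion of $H_\xi$ starts above degree $4A$. Hence $|E_0(H_\xi H_{\xi'})|\le K|\xi^{\mathrm T}\xi'|^{4A+1}$, where $K=E_0(H_\xi^2)$ is constant. Taking $\tau=d^{-1/4}$, Lemma A3 applies with $n=d^A$ and $N=\lfloor\exp(d^{1/2}/4)\rfloor$ for large $d$.

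Let $\mathcal R$ be the set on which the output is $-1$, and append the query $\{1+yI(x\in\mathcal R)\}/2$. Its $P_0$ mean is at least $1/2$. Whenever this answer is valid, the excess risk is

$$\epsilon_0+E_\xi\{YI(X\in\mathcal R)\}\ge\epsilon_0-2n^{-1/2}.$$

The theorem follows with $\epsilon=\epsilon_0/4$. ∎

*Proof of Theorem* 6. Let $m=\lfloor d^{1/2}\rfloor-1$. For $W\in\mathbb R^m$, let $X$ list the entries of $W$ and $WW^{\mathrm T}$, padded with zeros. Under $P_0$, $W$ is standard normal and $Y$ is an independent random sign. Put

$$\Delta=(\log n)^{-1/2},\qquad\sigma=c_0n^{-1/(2+2\nu)},\qquad\delta=\sigma^\nu/\Delta,$$

so that $\delta\le\Delta/8$ for large $n$. Define

$$w(z)=(\Delta/\delta)\,I\{\delta/2\le\mathrm{dist}(z,\Delta\mathbb Z)\le\delta\},\qquad r(z)=\sigma\,\mathrm{sign}(z)\,I(|z|\le\delta).$$

For a unit vector $\xi$, write $T=\xi^{\mathrm T}W$. Let $P_\xi$ have density $w(T)\{1+2Yr(T)\}/\bar w$ with respect to $P_0$, where $\bar w=E_0\{w(T)\}$. Then $p=1/2+r(T)$. The law of $W$ is a periodically sliced normal law, similar to those of Bruna et al. (2021).

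We first verify Assumption 3. The functions $g_\pm=\Delta T\mp4T^2$ are linear in $X$. On the support, $g_+$ is positive exactly where $r>0$, $g_-$ is negative exactly where $r<0$, and $|g_\pm|\ge\Delta\delta/4=\sigma^\nu/4$. Define

$$f_\pi=2^{\nu+2}\times\begin{cases}5(1+T^2),&\pi<1/2-\sigma,\\ g_-,&1/2-\sigma\le\pi<1/2,\\ g_+,&1/2\le\pi<1/2+\sigma,\\ -5(1+T^2),&\pi\ge1/2+\sigma.\end{cases}$$

This path is nonincreasing and satisfies $(p-\pi)f_\pi\ge|p-\pi|^{1+\nu}$. Since $w$ has mean one over each period, $E_\xi(T^4)\le C$. Thus $V$ depends only on $\nu$.

Now let $|\xi^{\mathrm T}\xi'|\le1/2$ and $T'=\xi'^{\mathrm T}W$. Then

$$1+E_0(H_\xi H_{\xi'})=\bar w^{-2}\big[E_0\{w(T)w(T')\}+4E_0\{(wr)(T)\,(wr)(T')\}\big].$$

The Fourier coefficients of $w$ have modulus at most one, and its fundamental frequency exceeds $6/\Delta$. Also, $|E_0\exp(\mathrm iaT+\mathrm ibT')|\le\exp\{-(a^2+b^2)/4\}$. Summing the series through its Fejér means shows that both $\bar w$ and $E_0\{w(T)w(T')\}$ are $1+O(n^{-9})$.

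The function $wr$ is odd, is supported in $[-\delta,\delta]$, and has $\int|wr|=\sigma\Delta$. In the second expectation we may therefore replace the bivariate normal density by its odd part in the first argument, which is $O(\delta^2)$ on this square. That expectation is at most $C\delta^2\sigma^2\Delta^2=Cc_0^{2+2\nu}/n$ in absolute value. For small $c_0$, Lemma A3 applies with $K\le C(\Delta/\delta)^2\le n^2$ and $N=\lfloor\exp(m/16)\rfloor$. Since $d\ge\log^4n$, we have $4nK(Q+1)\le N/2$ when $c$ is small.

Let $\tilde r$ be $\tilde p-1/2$ truncated to $[-\sigma,\sigma]$, and append the query $(1+y\tilde r/\sigma)/2$. Its $P_0$ mean is $1/2$, and its $P_\xi$ mean is $1/2+E_\xi(r\tilde r)/\sigma$. Whenever the former is valid,

$$E_\xi(\tilde p-p)^2\ge E_\xi(r^2)-2E_\xi(r\tilde r)\ge\sigma^2\Delta/3-2\sigma n^{-1/2}\ge\sigma^2\Delta/4$$

for large $n$, because $\sigma\ge c_0n^{-1/4}$. ∎

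*A statistical query version of the method.* Suppose that Assumption 1 holds and that $\|\tilde x\|,\|\theta_\pi\|\le R$. Take $u(x)=\tilde x$ and $\lambda_l=1$, so that $\|\phi\|\le R'=R(J+1)^{1/2}$, and keep $A_t=I$. For $t\le T$, use coordinatewise queries to add to $S_{t-1}$ a vector within $R'/T$ of

$$\mu_t=E[\{Z-v_t(X)\}\phi\{X,v_t(X)\}].$$

Since $S_{t-1}^{\mathrm T}\mu_t\le0$, each step increases $\|S_t\|^2$ by at most $8R'^2$. Hence $\|\sum_t\mu_t\|\le4R'T^{1/2}$. The interpolant of $f_v$ is $F=\gamma^{\mathrm T}\phi$ with $\|\gamma\|\le2R(2^J+1)^{1/2}$, and it satisfies $(p-v)F\ge(p-v)^2-\kappa2^{-J}$. The average of the $v_t$ therefore has squared error at most $\kappa2^{-J}+4\|\gamma\|R'T^{-1/2}$. Error $\epsilon$ is reached with sample size and number of queries polynomial in $d$, $R$, $\kappa$ and $1/\epsilon$.
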